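# Linear multipliers in vector optimization and symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with linear Lagrange multipliers for convex problems whose objective is minimized in the order of a cone $K$, and whose constraints are ordered by a symmetric cone and satisfy Slater's condition. Assume that $K$ is not symmetric, and that it is either polyhedral, or strictly convex and semialgebraic. We prove that if every $K$-convex objective minimized at a point has a linear multiplier, then the normal cone of the feasible set at that point is symmetric. Conversely, if the normal cone is symmetric, one redundant constraint provides multipliers for all ordering cones. The first assertion fails for every symmetric $K$. The proof rests on two characterizations of symmetric cones by their inscribed conics. We also obtain necessary and sufficient constraint qualifications in two cases: second order cone constraints with any $K$ as above, and arbitrary symmetric cone constraints with $K$ the cone over a square.

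**Key words:** Vector optimization, Lagrange multipliers, constraint qualifications, symmetric cones, Euclidean Jordan algebras.

## 1. Introduction

Graña Drummond and Iusem [11] study points at which a $K$-convex mapping attains its least value in the order induced by a cone $K$. For the positive semidefinite order, they give Karush-Kuhn-Tucker conditions whose multipliers are positive linear operators. They show that Slater's condition does not guarantee such multipliers, and they obtain them under a further injectivity assumption. That assumption forces the normal cone of the feasible set to be a copy of a product of semidefinite cones. In this paper we ask how much of this rigidity is unavoidable.

Call a feasible point *$K$-regular* if every differentiable $K$-convex objective minimized there has a linear multiplier. We allow constraints ordered by any symmetric cone, which covers scalar, second order cone and semidefinite constraints.

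After turning $K$-regularity into a lifting problem in Section 2, we prove in Section 3 two characterizations of symmetric cones which assume neither homogeneity nor self-duality. Section 4 contains the main result. Let $K$ be non-symmetric, and either polyhedral, or strictly convex and semialgebraic. Then a feasible set satisfying Slater's condition can be described so that a given point is $K$-regular if and only if its normal cone at that point is symmetric. Descriptions with auxiliary variables are not considered. In Section 5 we find exact constraint qualifications for second order cone constraints, and for the order given by the cone over a square.

For every symmetric $K$ there are $K$-regular points with a non-symmetric normal cone (Example 1). The semidefinite order of [11] is therefore an exceptional case, and we do not determine its exact qualification. We also leave open whether the main result holds for all non-symmetric cones.

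Slater's condition suffices when $K$ is simplicial, through the Hahn-Banach theorem for order complete lattices; see [16], and [6] for the converse of that theorem. Aubrun, Lami, Palazuelos and Plávala [1] proved that all positive maps between two cones are sums of positive maps of rank one only if one of the cones is simplicial. For scalar constraints, this says that $K$-regularity requires $K$ or the normal cone to be simplicial. For the orders above, our result is the counterpart for symmetric cones.

Effros and Størmer [9] showed that the range of a positive unital projection is a Jordan algebra. We reach a Jordan structure without a projection, which indeed need not exist (Example 2). Producing automorphisms from complementary faces is an idea of Connes [8], developed for self-dual cones in [3]. The easier direction of Theorem 4 uses Jordan's lemma on two projections, and is close to the Riesz interpolation results of Kavruk [14]. A recent preprint [2], which we cite from memory, shows that positive maps from the cone over a square to a symmetric cone factor through sums of Lorentz cones, and asks about the converse.

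## 2. $K$-regular points

All spaces are real and finite dimensional. A cone is *proper* if it is closed, convex and pointed, with nonempty interior. It is *strictly convex* if its nontrivial faces are rays. It is *symmetric* if, in its linear span, it is homogeneous and self-dual for some inner product.

Given a closed pointed convex cone, we write $\preceq$ for its order, $[y]$ for the smallest face containing $y$, and $G\vee H$ for the smallest face containing the faces $G$ and $H$. We call $G$ and $H$ *disjoint* if $G\cap H=\{0\}$.

We use the following facts from [10] and [12].

- The symmetric cones are the cones of squares of Euclidean Jordan algebras. Their faces are symmetric, and any relative interior point can be taken as the unit.
- An algebra with no exceptional summand is isomorphic to a Jordan subalgebra, containing $I$, of some space $S^m$ of symmetric matrices. By the Shirshov-Cohn theorem, this applies to any algebra generated by its unit and two elements.
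- The orthogonal projection onto such a subalgebra maps $S^m_+$ onto its cone of squares.

Let $K\subset V$ be a proper cone and $\Omega\subset J$ a self-dual symmetric cone. Consider problem (CP):
$$\min f(x)\quad\text{s.t.}\quad g(x)\preceq 0 .$$
Here $f:\mathbb R^n\to V$ is $K$-convex, $g:\mathbb R^n\to J$ is $\Omega$-convex, and both are differentiable. Several constraints are merged by taking a product of cones. We always assume Slater's condition: $-g(\hat x)\in\operatorname{int}\Omega$ for some $\hat x$.

Let $F$ be the feasible set. A point $x^*\in F$ *solves* (CP) if $f(x)-f(x^*)\in K$ for all $x\in F$. A *linear multiplier* is a linear map $Z:J\to V$ such that
$$df(x^*)+Z\,dg(x^*)=0,\qquad Z(\Omega)\subset K,\qquad Z(g(x^*))=0. \tag{1}$$
For semidefinite cones these are conditions (2)–(5) of [11]. We say that $x^*$ is *$K$-regular* if (1) has a solution for every $f$ for which $x^*$ solves (CP).

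Let $N$ be the normal cone of $F$ at $x^*$, and put
$$\Omega_0=\{W\in\Omega:\langle W,g(x^*)\rangle=0\},\qquad \pi(W)=dg(x^*)^*W .$$
The face $\Omega_0$ is a symmetric cone, and the scalar Karush-Kuhn-Tucker theorem under Slater's condition [5] says that $N=\pi(\Omega_0)$. For $0\ne W\in\Omega_0$, the gradient inequality gives
$$\langle \pi(W),\hat x-x^*\rangle\le\langle W,g(\hat x)\rangle<0. \tag{2}$$
Hence $\pi$ annihilates no nonzero element of $\Omega_0$, it maps faces of $\Omega_0$ to closed cones, and $N$ is pointed. Moreover $N$ is semialgebraic, whatever the mapping $g$.

**Proposition 1.** *The point $x^*$ is $K$-regular if and only if each linear map $\psi$ with $\psi(K^*)\subset N$ can be written as $\psi=\pi\sigma$, with $\sigma$ linear and $\sigma(K^*)\subset\Omega_0$.*

**Proof.** Put $\psi=-df(x^*)^*$. The point $x^*$ solves (CP) if and only if it minimizes the convex function $\langle u,f\rangle$ on $F$ for all $u\in K^*$, that is, if and only if $\psi(K^*)\subset N$. Every $\psi$ arises from a linear $f$. Since $K^*$ spans $V$, conditions (1) say exactly that $\sigma=Z^*$ satisfies $\pi\sigma=\psi$ and $\sigma(K^*)\subset\Omega_0$. □

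We call such a $\sigma$ a *lifting* of $\psi$.

## 3. Conics in convex cones

Let $D$ be a proper cone in a space $Y$. A *conic of $D$ joining the faces $G$ and $H$* is a curve
$$\gamma(s)=s^2p+s\tau+q,\qquad p\in G,\quad q\in H,$$
such that $\gamma(s)\in D$ for all real $s$. It lies in $G\vee H$, because $\gamma(s)+\gamma(-s)\in G+H$. We say that $\tau$ is *admissible* for $(p,q)$ if $s^2p+\varepsilon s\tau+q$ is a conic of $D$ for some $\varepsilon>0$. Consider two properties.

**(A)** If $G$ and $H$ are disjoint faces, then every point of $G\vee H$ equals $\gamma(1)$ for some conic joining them.

**(B)** If $[p]$ and $[q]$ are disjoint, $\tau$ is admissible for $(p,q)$, and $s^2p+s\tau+q\in D$ for all $s\ge0$, then the same holds for all $s\le 0$.

Replacing $\tau$ by $-\tau$ exchanges the two half-lines in (B).

**Lemma 1.** *Let $\Phi_1,\Phi_2$ be disjoint faces of a symmetric cone, and let $\Phi=\Phi_1\vee\Phi_2$. There are complementary projections $P_1,P_{12},P_2$ of $\operatorname{span}\Phi$ such that $P_i(\Phi)=\Phi_i$, and such that $s^2P_1+stP_{12}+t^2P_2$ maps $\Phi$ into itself for all real $s,t$.*

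**Proof.** Choose $c_i\in\operatorname{ri}\Phi_i$, and take $c_1+c_2$ as the unit of $\Phi$. The eigenvalues of $c_1$ lie in $[0,1]$. A spectral idempotent for an eigenvalue in $(0,1)$ would belong to both faces, so $c_1$ and $c_2$ are complementary idempotents. Take their Peirce projections. The operator in the statement is the quadratic representation of $sc_1+tc_2$, which maps $\Phi$ into itself. □

Fix $y_0\in\operatorname{int}D$. A *splitting* is a decomposition $Y=\mathbb Rz\oplus M\oplus L$, with $z\neq0$ and $y_0\in z+L$, such that the map $\Theta_s$ acting on the three summands as $s^2$, $s$ and $1$ sends $D$ into $D$ for all $s\ne0$. Its *functional* is the $\xi$ with $\xi(z)=1$ that vanishes on $M+L$.

**Lemma 2.** *If the vectors $z$ of all splittings span $Y$, or if their functionals span $Y^*$, then $D$ is symmetric.*

**Proof.** Let $\varphi$ be the characteristic function of $D$ [10, Chapter I]. It satisfies $\varphi(\Theta y)=\varphi(y)/|\det\Theta|$ for every automorphism $\Theta$. The Hessian of $\log\varphi$ at $y_0$ is an inner product $(\cdot|\cdot)$. The functional $(y_0|\cdot)=-d\log\varphi(y_0)$ is positive on $D\setminus\{0\}$.

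Take a splitting. Each $\Theta_s$ is an automorphism, with inverse $\Theta_{1/s}$. Since $\Theta_{-1}$ fixes $y_0$, it is orthogonal, so that $M\perp(\mathbb Rz+L)$.

Let $\delta$ be the derivative of $\Theta_s$ at $s=1$. Then $\delta y_0=2z$, and $d\log\varphi(y)(\delta y)=-\operatorname{tr}\delta$ on $\operatorname{int}D$. Differentiating this identity at $y_0$ along $v\in L$ gives $(v|z)=0$. Therefore the maps $\Theta_s$ are self-adjoint and $\xi$ is a multiple of $(z|\cdot)$. In both cases of the lemma, then, the vectors $z$ span $Y$.

Let $\Gamma$ be the group generated by all the $\Theta_s$. By the inverse function theorem, $\Gamma y_0$ contains a neighbourhood of $y_0$, hence an order interval $[\rho^{-1}y_0,\rho y_0]$ with $\rho>1$. It then contains $[\rho^{-1}y,\rho y]$ for each of its points $y$. So $\Gamma y_0$ is open and closed in $\operatorname{int}D$, and thus equals $\operatorname{int}D$.

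Let $D^\#$ be the dual of $D$ with respect to $(\cdot|\cdot)$. It is invariant under $\Gamma$, because the generators are self-adjoint, and $y_0$ is an interior point of it. The same argument gives $\Gamma y_0=\operatorname{int}D^\#$. Thus $D$ is homogeneous and self-dual. □

**Theorem 1.** *For a proper cone $D$, the following statements are equivalent.*

*i) $D$ is symmetric.*

*ii) $D$ satisfies (A).*

*iii) $D$ is semialgebraic and satisfies (B).*

**Proof.** **i) ⇒ ii), iii).** Lemma 1 gives (A), and symmetric cones are semialgebraic. For (B), apply Lemma 1 to $[p]$ and $[q]$. If $\tau$ is admissible, then $s^2p+\varepsilon sP_1\tau\in D$ for all $s$, so $P_1\tau=0$. Likewise $P_2\tau=0$. Hence $P_1-P_{12}+P_2$ maps $s^2p+s\tau+q$ to $s^2p-s\tau+q$.

**ii) ⇒ i).** Let $G,H$ be disjoint faces. We first show that
$$(G\vee H')\cap H=H'\quad\text{for every face } H'\subset H. \tag{3}$$
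A point of the left hand side is $\gamma(1)$ for a conic joining $G$ and $H'$. We have $2\gamma(1/2)+p/2=\gamma(0)+\gamma(1)\in H$. So $p\in G\cap H$, that is, $p=0$. Since $D$ contains no line, $\tau=0$, and $\gamma(1)=q\in H'$.

Let $M$ be the span of the middle coefficients $\tau$ of all conics joining $G$ and $H$. We claim that the sum $\operatorname{span}G+M+\operatorname{span}H$ is direct.

Suppose that $0\ne d\in\operatorname{span}H$ belongs to $\operatorname{span}G+M$, and fix $q_0\in\operatorname{ri}H$. Replacing $d$ by a real multiple, we may assume that $q'=q_0-d$ lies on the relative boundary of $H$. Every conic satisfies $\pm\tau+sp+q/s\in D$ for $s>0$. Taking $s$ large, we find $p'\in G$ with $-d+q_0/2+p'\in D$. This means that $q_0/2\preceq q'+p'$, so $q_0\in G\vee[q']$. By (3), $q_0\in[q']$, a contradiction. Exchanging $G$ and $H$ completes the proof of the claim.

Now let $G$ be any extreme ray. Choose $z\in G$ such that $y_0-z\in\partial D$, and put $H=[y_0-z]$. These faces are disjoint, and $G\vee H=D$. By (A) and the claim, $\mathbb Rz\oplus M\oplus\operatorname{span}H$ is a splitting. The extreme rays span $Y$, so Lemma 2 applies.

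**iii) ⇒ i).** We use the basic facts on semialgebraic sets in [4]: dimension of fibers, definable choice, and analyticity outside a set of smaller dimension. Let $\nu=\dim Y\ge2$.

*Step 1: generic normals.* There is a dense, relatively open, semialgebraic set $R\subset\partial D$ on which $\partial D$ is an analytic hypersurface whose Gauss map has locally constant rank.

Let $p\in R$ have unit inner normal $\xi$, let $r$ be the rank at $p$, and put $G=D\cap\ker\xi$. Near $p$, the face $G$ coincides with a fiber of the Gauss map. Hence $p\in\operatorname{ri}G$, $\dim G=\nu-1-r$, and the second fundamental form at $p$ has kernel $L=\operatorname{span}G$.

The relative interiors of these faces do not overlap, and $\dim(\partial D\setminus R)\le\nu-2$. Therefore $R\cap G$ is dense in $G$, unless $\xi$ belongs to a subset of dimension less than $r$ of the $r$-dimensional family of nearby normals. Call $\xi$ *generic* if $R\cap G$ is dense in $G$.

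Points with generic normals are dense in $\partial D$, and so these normals span $Y^*$. Indeed, given $v\neq0$, a line with direction $v$ through $y_0$ meets $\partial D$, and no normal at or near that point annihilates $v$.

Fix a generic $\xi$. The slice $D_1=D\cap\{\xi=1\}$ has recession cone $G$. Write its ambient hyperplane as $\mathbb R^l\times L$. The projection of $D_1$ to $\mathbb R^l$ is onto, because otherwise a functional of $D^*$ not proportional to $\xi$ would vanish on $G$. Below, $G^*$ is the dual of $G$ in $L^*$.

*Step 2: each fiber $\Sigma\subset L$ of $D_1$ is a translate of $G$.* Let $U$ be the set of points of $\Sigma$ that minimize some $a\in\operatorname{int}G^*$. The set of minimizers is compact, convex, nonempty and upper semicontinuous in $a$, so $U$ is connected. If $U$ is a single point $y$, then $\Sigma=y+G$.

Otherwise $U$ contains a semialgebraic analytic arc $y(\varepsilon)$ with $y'(\varepsilon)\ne0$. Regarded as points of $D$, the elements of $U$ generate faces disjoint from $G$, by minimality.

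Fix $k\in\operatorname{ri}G$. Consider the compact set of functionals $a$ with $a(k)=1$ that are minimized on $\Sigma$ at $y(\varepsilon)$. Choose in it, semialgebraically, an element $a_\varepsilon$ that maximizes $a(y''(\varepsilon))$. After shifting the parameter, $a_\varepsilon$ is analytic at $\varepsilon=0$. Put
$$y=y(0),\qquad d=y'(0),\qquad \kappa=\tfrac12a_0(y''(0)),\qquad m(s)=\min\{t:\ y+sd+tk\in\Sigma\}.$$
Since $a_0(d)=0$, we have $0\le m(s)\le\Lambda|s|$, where $\Lambda k\pm d\in G$.

Apply $a_s$ to the point $y+sd+m(s)k$. This gives, for some real $b$,
$$m(s)\ \ge\ a_s\big(y(s)-y-sd\big)=\kappa s^2+bs^3+O(s^4). \tag{4}$$
Next take a functional $a$ with $a(k)=1$ that supports $\Sigma$ at the same point. Then $m(s)\le a(y(s)-y-sd)$. As $s\to0$, the limits of these functionals are minimized at $y$. Therefore
$$\limsup_{s\to0}\,m(s)/s^2\le\kappa. \tag{5}$$
In particular, $d$ is admissible for $(k',y)$ whenever $k'\in\operatorname{ri}G$. By (B), the function $m(s)/s^2$ has the same supremum $c$ on both half-lines. We have $c>0$, because $D$ contains no line.

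Take $\theta>0$ so small that $\theta\Lambda\le1$ and $k+\theta d\in\operatorname{ri}G$. The point $y+sd+cs^2(k+\theta d)$ belongs to $\Sigma$ exactly when
$$m(\tilde s)\le cs^2,\qquad\text{where }\tilde s=s+c\theta s^2. \tag{6}$$
This holds for $s\le0$: if $\tilde s\le0$ then $|\tilde s|\le|s|$, and if $\tilde s>0$ then $m(\tilde s)\le\Lambda c\theta s^2$. By (B), inequality (6) holds for $s>0$ as well.

Consequently the supremum $c$ is not attained on $(0,\infty)$. Since $m(s)/s^2\to0$ at infinity, (5) gives $c\le\kappa$. Comparing (4) with $m(s)\le cs^2$ for both signs of $s$, we get $\kappa=c$ and $b=0$. But (6) yields
$$m(\tilde s)\le c\tilde s^2-2c^2\theta\tilde s^3+O(\tilde s^4)\qquad(\tilde s\downarrow0),$$
which contradicts (4). This proves Step 2.

Thus
$$D_1=\{(t,k):\ k-Q(t)\in G\}$$
for a semialgebraic $G$-convex mapping $Q:\mathbb R^l\to L$.

*Step 3: $Q$ is a polynomial of degree at most two.* It suffices to prove this on each line. Parametrize the line by $s$, with $Q$ analytic at $s=0$. Let $y^0\in D_1$ be the corresponding point of the graph and $\zeta$ the tangent vector there. After subtracting an affine function, $Q(0)=Q'(0)=0$, and so $Q(s)\in G$.

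For $k\in\operatorname{ri}G$ and $v\in G$, put
$$\|v\|_k=\min\{t: tk-v\in G\}=\max\{a(v):a\in G^*,\ a(k)=1\}.$$
Letting $k$ tend to $v$, one sees that
$$\|w\|_k\le\|v\|_k\ \text{ for a dense set of } k\quad\Longrightarrow\quad v-w\in G. \tag{7}$$

Let $k\in R\cap G$. Near $k$, the point $k+w\zeta+\eta y^0$ lies on $\partial D$ exactly when $\eta=\eta_2w^2+\eta_3w^3+\cdots$. Here $\eta_2>0$, because $\zeta\notin L$. Dividing by $\eta$ gives $s=w/\eta$ and $\|Q(s)\|_k=1/\eta$. Hence
$$\|Q(s)\|_k=\eta_2s^2+(\eta_3/\eta_2)s+O(1)\qquad(|s|\to\infty). \tag{8}$$
So $Q(s)/s^2$ is bounded, and being semialgebraic it has limits at $+\infty$ and $-\infty$. By (7) and (8) these limits coincide. Call their common value $k_\infty$.

We show next that $E(s)=s^2k_\infty-Q(s)$ is $G$-convex. The exposed rays generate a dense subcone of $G^*$. It therefore suffices to take $a$ on such a ray and $c>a(k_\infty)$, and to prove that $h(s)=cs^2-a(Q(s))$ is convex.

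Suppose that it is not. Since $h$ grows quadratically, there are an affine function $\ell\le h$ and points $s_1<s_0<s_2$ with $h=\ell$ at $s_1,s_2$ and $h(s_0)>\ell(s_0)$. For small $t>0$, the function $h(s)-\ell(s)-ts$ attains its minimum over $(-\infty,s_0]$ at a point $\varepsilon<s_0$, and it takes a smaller value at $s_2$.

As $h$ is a smooth function minus a convex one, it is differentiable at $\varepsilon$, with $h'(\varepsilon)=\ell'+t$. Different values of $t$ thus give different points, and we may choose $t$ so that $Q$ is analytic at $\varepsilon$. The function
$$v(s)=\big(Q(\varepsilon+s)-Q(\varepsilon)-sQ'(\varepsilon)\big)/s^2$$
is bounded. It satisfies $a(v(s))\le c$ for $s<0$, while $a(v(s_2-\varepsilon))>c$.

Choose $k\in\operatorname{ri}G$ with $c<a(k)<a(v(s_2-\varepsilon))$. Let $k_a\in G$ expose the ray of $a$, with $k_a=0$ if $\dim G=1$. By compactness, for large $n$ we have $k+nk_a-v(s)\in G$ for all $s<0$. This inclusion fails at $s=s_2-\varepsilon$.

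Now let $q$ be the point of the graph at $\varepsilon$, let $\tau$ be the tangent vector there, and let $p=k+nk_a$. The faces $[p]=G$ and $[q]$ are disjoint, and $\tau$ is admissible because $v$ is bounded. So (B) is violated. This proves that $E$ is $G$-convex.

Since $E(0)=E'(0)=0$, we have $E(s)\in G$. For $k\in R\cap G$ it follows that $\|Q(s)\|_k\le\|k_\infty\|_k\,s^2$, and then (8) gives
$$\|Q(s)\|_k=\|k_\infty\|_k\,s^2+O(1).$$
Let $a^s$ attain the maximum defining $\|Q(s)\|_k$. As $|s|\to\infty$, the numbers $a^s(E(s))$ stay bounded and $a^s(k_\infty)\to\|k_\infty\|_k$.

Fix $s_0\ne0$. Convexity gives $E(s)-(s/s_0)E(s_0)\in G$ for $s/s_0\ge1$. So a limit $a$ of the $a^s$, as $s/s_0\to\infty$, annihilates $E(s_0)$. Hence $\|Q(s_0)/s_0^2\|_k\ge\|k_\infty\|_k$. By (7), $-E(s_0)\in G$, so that $E(s_0)=0$. This proves Step 3.

*Step 4: conclusion.* Write $y_0=\xi(y_0)(t_0,k_0)$. Put $z=\xi(y_0)(t_0,Q(t_0))$, and let $M$ be the tangent space of the graph of $Q$ at $t_0$. Since $Q$ is quadratic, $s^{-2}\Theta_s$ preserves $D_1$. Thus $\mathbb Rz\oplus M\oplus L$ is a splitting, and its functional is a multiple of $\xi$. The generic normals span $Y^*$, so Lemma 2 applies. □

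## 4. First order optimality conditions for non-symmetric orders

We return to problem (CP). For a face $G$ of $N$, let $\hat G=\Omega_0\cap\pi^{-1}(G)$. This is a face of $\Omega_0$, consisting of the scalar multipliers of the normals in $G$. We introduce a facial qualification:

**(FQ)** $\ \pi(\hat G\vee\hat H)=G\vee H$ for all disjoint faces $G,H$ of $N$.

The inclusion "$\subset$" always holds. By (2), $\hat G$ and $\hat H$ are disjoint whenever $G$ and $H$ are.

**Proposition 2.** *If (FQ) holds, then $N$ is symmetric.*

**Proof.** By Lemma 1, each point of $\hat G\vee\hat H$ is $\gamma(1)$ for a conic of $\Omega_0$ joining $\hat G$ and $\hat H$. Its image under $\pi$ is a conic of $N$ joining $G$ and $H$. So $N$ satisfies (A), and Theorem 1 applies in $\operatorname{span}N$. □

A polyhedral cone is symmetric exactly when it is simplicial. For the other polyhedral cones we need the following lemma.

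**Lemma 3.** *Let $K$ be a non-simplicial proper polyhedral cone. There exist $k_1,k_2,k_3\in V$, $u_1,u_2,u_3\in K^*$ and $C>0$ such that $\langle u_i,k_j\rangle=\delta_{ij}$ and*
$$k_1,\ k_2,\ k_1+k_3,\ k_2+k_3\in K,\qquad C(u_1+u_2)-u_3\in K^*.$$

**Proof.** We use induction on $\dim K\ge3$. In dimension three, let $u_1,u_3,u_2$ define three consecutive facets, and let $k_1,k_2,k_3$ be the dual basis. There are at least four facets, so those of $u_1$ and $u_2$ are disjoint, and $u_1+u_2\in\operatorname{int}K^*$. The vectors $k_1,k_2$ generate extreme rays. Rescaling $u_3$ and $k_3$ gives $k_1+k_3,\,k_2+k_3\in K$.

A polytope of dimension at least three which is both simple and simplicial is a simplex [7]. So if $\dim K\ge4$, then either a facet of $K$, or the quotient of $K$ by an extreme ray $\mathbb R_+z$, is non-simplicial. In the first case, extend the $u_i$ and add large multiples of the normal of the facet. In the second, lift the $k_j$ and add large multiples of $z$ to $k_1$ and $k_2$. □

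**Theorem 2.** *Assume that the proper cone $K$ is not symmetric, and that either*

*i) $K$ is polyhedral, or*

*ii) $K$ is strictly convex and semialgebraic.*

*If $x^*$ is $K$-regular, then (FQ) holds and $N$ is a symmetric cone.*

**Proof.** **i)** Let $G,H$ be disjoint faces of $N$, and let $y\in G\vee H$. Choose $p\in G$ and $q\in H$ with $p+q-y\in N$. With the vectors of Lemma 3, define
$$\psi(u)=\alpha p+\beta q+\omega y,\qquad(\alpha,\beta,\omega)=(\langle u,k_1\rangle,\langle u,k_2\rangle,\langle u,k_3\rangle).$$
For $u\in K^*$, the numbers $\alpha$, $\beta$, $\alpha+\omega$ and $\beta+\omega$ are nonnegative. If $\omega\ge0$, then clearly $\psi(u)\in N$. If $\omega<0$, then
$$\psi(u)=(\alpha+\omega)p+(\beta+\omega)q+|\omega|(p+q-y)\in N .$$

By Proposition 1, $\psi$ has a lifting $\sigma$. We have $\sigma(u_1)\in\hat G$, $\sigma(u_2)\in\hat H$ and $\sigma(u_3)\preceq C(\sigma(u_1)+\sigma(u_2))$. So $\sigma(u_3)\in\hat G\vee\hat H$, and $\pi\sigma(u_3)=y$. This is (FQ), and Proposition 2 applies.

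**ii)** By Theorem 1, (B) fails in $K$ for some $p',q',\tau'$. By strict convexity, $p'$ and $q'$ generate distinct exposed rays. Let $u_2$ expose the first and $u_1$ the second, scaled so that $\langle u_1,p'\rangle=\langle u_2,q'\rangle=1$. Then $u_1+u_2\in\operatorname{int}K^*$, and admissibility gives $\langle u_1,\tau'\rangle=\langle u_2,\tau'\rangle=0$.

For $u\in K^*$ write $(\alpha,\beta,\omega)=(\langle u,p'\rangle,\langle u,q'\rangle,\langle u,\tau'\rangle)$. Admissibility bounds $|\omega|$ by a multiple of $\sqrt{\alpha\beta}$. The failure of (B) means that the best bounds for $\omega$ and $-\omega$ differ. After rescaling $\tau'$, we therefore have
$$-\lambda\sqrt{\alpha\beta}\le\omega\le\sqrt{\alpha\beta}\quad\text{on }K^*,\qquad 0\le\lambda<1,\qquad \sup\frac{\omega}{\sqrt{\alpha\beta}}=1. \tag{9}$$

*Claim.* Let $G,H$ be disjoint faces of $N$, and let $p\in G$, $q\in H$. If $\psi(u)=\alpha p+\omega\tau+\beta q$ maps $K^*$ into $N$, then $s^2p+s\tau+q\in\pi(\hat G\vee\hat H)$ for all real $s$.

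Take a lifting $\sigma$. We have $\sigma(u_1)\in\hat G$ and $\sigma(u_2)\in\hat H$. Since $u_1+u_2$ is interior, $\sigma(K^*)\subset\hat G\vee\hat H$. Apply Lemma 1 to $\hat G$ and $\hat H$.

The map $\psi_1=\pi P_1\sigma$ sends $K^*$ into $N$, annihilates $u_2$, and satisfies $\psi_1(u_1)=p$. For $\xi\in N^*$, the functional $\xi\circ\psi_1$ is an element of $K$ annihilated by $u_2$, hence a multiple of $p'$. It follows that $\psi_1(u)=\alpha p$. In the same way $\pi P_2\sigma(u)=\beta q$, and so $\pi P_{12}\sigma(u)=\omega\tau$.

By Lemma 1, $s^2\alpha p+st\,\omega\tau+t^2\beta q\in\pi(\hat G\vee\hat H)$ for all real $s,t$. This cone is closed, so the last relation in (9) proves the claim.

We now verify (B) for $N$. Let $p,\tau,q$ satisfy its hypotheses. Let $\mu$ be the largest number in $(0,1]$ such that $s^2p+\mu s\tau+q\in N$ for all $s\le0$.

Suppose that $\mu<1$, and choose $\mu'\in(\mu,1]$ with $\lambda\mu'\le\mu$. By convexity, $\alpha p+\beta q+t\tau\in N$ whenever $-\mu\sqrt{\alpha\beta}\le t\le\sqrt{\alpha\beta}$. So by (9) the claim applies to $\mu'\tau$, and $s^2p+\mu's\tau+q\in N$ for all $s$. This contradicts the choice of $\mu$.

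Thus $N$ satisfies (B). It is semialgebraic, hence symmetric by Theorem 1. Finally, by (9) the claim applies to every conic of $N$ joining disjoint faces. Since $N$ satisfies (A), (FQ) follows. □

The converse uses a stronger qualification, the existence of a positive section:

**(SQ)** There is a linear map $\sigma_0$ on $\operatorname{span}N$ with $\sigma_0(N)\subset\Omega_0$ and $\pi\sigma_0=\mathrm{id}$.

The qualification of [11] makes $\pi$ injective on $\operatorname{span}\Omega_0$, and so implies (SQ).

**Proposition 3.** *The point $x^*$ is $K$-regular for all proper cones $K$ if and only if (SQ) holds.*

**Proof.** Under (SQ), $\sigma_0\psi$ lifts $\psi$. Conversely, take $V=\operatorname{span}N$ and $K^*=N$, and lift the identity. □

By a *description* of $F$ we mean a constraint $g(x)\preceq0$ as in Section 2, ordered by any symmetric cone and satisfying Slater's condition, whose feasible set is $F$.

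**Theorem 3.** *Let $K$ be as in Theorem 2, let $F$ have a description, and let $x^*\in F$. The following statements are equivalent.*

*i) The normal cone $N$ of $F$ at $x^*$ is symmetric.*

*ii) In some description of $F$, the point $x^*$ is $K$-regular.*

*iii) In some description of $F$, the point $x^*$ is regular for every proper ordering cone.*

*The description in iii) can be obtained from any given one by adding a single redundant affine constraint. If $N$ has no exceptional summand, this constraint can be taken to be a linear matrix inequality.*

**Proof.** Clearly iii) implies ii), and ii) implies i) by Theorem 2.

Assume i); the case $N=\{0\}$ is trivial. Let $A$ be a linear isomorphism of a self-dual symmetric cone $\Omega'$ onto $N$. Add the constraint $A^*(x-x^*)\preceq0$, in the order of $\Omega'$. It holds on $F$ by the definition of $N$, and it holds strictly at $\hat x$ by (2). The map $y\mapsto(0,A^{-1}y)$ verifies (SQ) for the new description, so Proposition 3 applies.

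If $N$ has no exceptional summand, realize $\Omega'$ as the cone of squares of a subalgebra of $S^m$. Replace $A$ by its composition with the orthogonal projection onto that subalgebra, and $\Omega'$ by $S^m_+$. The same section works. □

The assumption that $K$ is not symmetric cannot be dropped.

**Example 1.** Let $\Omega=S^2_+\times\mathbb R_+$ and $\pi(W,w)=(W_{11},\,2W_{12}+w,\,W_{22})$. Take $g(x)=\pi^*x$ and $x^*=0$. Then $N$ is the cone of quadratic polynomials that are nonnegative on $[0,\infty)$. It is three-dimensional, non-polyhedral, and has a two-dimensional face, so it is not symmetric. We show that $x^*$ is nevertheless $K$-regular for every symmetric $K$.

By Proposition 1, we must prove the following. If $P(t)=at^2+bt+c$ lies in $K$ for all $t\ge0$, then there is $k\in K$ such that $P(t)-tk\in K$ for all real $t$.

Any such $k$ satisfies $0\preceq k\preceq P(1)$. By perturbation and compactness we may thus assume that $a+c$ is an interior point, and take it as the unit. The algebra generated by the unit, $a$ and $b$ embeds in some $S^m$. Using the orthogonal projection onto it, we may assume that $K=S^m_+$.

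A univariate matrix polynomial that is positive semidefinite on the real line has the form $M^TM$ for a rectangular matrix polynomial $M$ (see [13]). So $P(w^2)=M(w)^TM(w)$ with $M(w)=M_0+wM_1+w^2M_2$. Averaging over $w$ and $-w$ gives
$$P(t)=(M_0+tM_2)^T(M_0+tM_2)+tM_1^TM_1 ,$$
and we take $k=M_1^TM_1$.

## 5. Exact constraint qualifications

Theorem 3 concerns the feasible set. We now fix its description. Let
$$K_\square=\{v\in\mathbb R^4_+:v_1+v_2=v_3+v_4\},$$
regarded as a proper cone in its span.

**Theorem 4.** *The point $x^*$ is $K_\square$-regular if and only if (FQ) holds. Consequently, regularity for any cone as in Theorem 2 implies $K_\square$-regularity.*

**Proof.** Necessity is part of Theorem 2. Assume (FQ), so that $N$ is symmetric. By Proposition 1 we must lift every relation $y_1+y_2=y_3+y_4$ in $N$ to a relation $W_1+W_2=W_3+W_4$ in $\Omega_0$ with $\pi(W_j)=y_j$.

Take $y=y_1+y_2$ as the unit of $[y]$. The pairs $(y_1,y_3)$ for which a lifting exists form a convex set. We may therefore assume that $p=y_1$ and $q=y_3$ are extreme points of the order interval $[0,y]$, that is, idempotents.

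Realize the algebra generated by $y,p,q$ inside $S^m$. The matrix $(p-q)^2$ commutes with $p$ and $q$. Splitting the relation along its spectral projections, we may assume that $(p-q)^2=\lambda y$ with $0\le\lambda\le1$.

If $\lambda=0$ or $\lambda=1$, then $q=p$ or $q=y-p$, and it suffices to lift $p$ and $y-p$ separately. Otherwise put $p'=y-p$, so that $pqp=(1-\lambda)p$ and $p'qp'=\lambda p'$.

By (FQ) for $G=[p]$ and $H=[p']$, we have $q=\pi(W)$ with $W\in\hat G\vee\hat H$. Apply Lemma 1. The image under $\pi$ of the conic $s^2P_1W+sP_{12}W+P_2W$ joins $G$ and $H$. As in the first part of the proof of Theorem 1, its three coefficients are the Peirce components of $q$. Hence $\pi(P_1W)=(1-\lambda)p$ and $\pi(P_2W)=\lambda p'$. Take
$$W_1=\frac{P_1W}{1-\lambda},\qquad W_2=\frac{P_2W}{\lambda},\qquad W_3=W,\qquad W_4=\frac{\lambda}{1-\lambda}P_1W-P_{12}W+\frac{1-\lambda}{\lambda}P_2W .$$
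By Lemma 1, $W_4\in\Omega_0$. These four elements form the required lifting. □

For second order cone constraints, the answer is the same for all the orders in Theorem 2.

**Theorem 5.** *Assume that $\Omega$ is a product of Lorentz cones and half-lines, and let $K$ be as in Theorem 2. Then $x^*$ is $K$-regular if and only if (SQ) holds. In that case $x^*$ is regular for every proper ordering cone.*

**Proof.** By Theorem 2 and Proposition 3, it suffices to deduce (SQ) from (FQ). The face $\Omega_0$ is a product of half-lines and Lorentz cones $\Omega_j$. The cone $N$ is symmetric, and it suffices to construct a section on each irreducible summand $D$ of $N$. This is immediate if $D$ is a ray.

Otherwise, any two distinct extreme rays of $D$ generate a face $B$ which is a Lorentz cone of dimension at least three. Let $y,y_1,y_2$ generate three distinct extreme rays of $B$. By (FQ), $y=\pi(W)$ with $0\preceq W\preceq W_1+W_2$ and $\pi(W_i)\in\mathbb R_+y_i$.

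Choose a nonzero component $W^j$ of $W$. Then $\pi(W^j)$ is a positive multiple of $y$. Neither $W_1^j$ nor $W_2^j$ vanishes, since otherwise $y$ would lie on the ray of $y_2$ or $y_1$. These two components are not proportional, so $\Omega_j$ is a Lorentz cone and $W_1^j+W_2^j$ is interior to it.

Hence $B$ is the smallest face containing $\pi(\Omega_j)$. In particular there are only finitely many faces $B$. An irreducible symmetric cone of rank at least three has infinitely many, so $D=B$.

Let $Q$ and $Q_j$ be the Lorentz forms of $D$ and $\Omega_j$, positive on their interiors. On $\operatorname{span}\Omega_j$, the inequality $Q_j\ge0$ implies $Q\circ\pi\ge0$. By the S-lemma [15], the form $Q\circ\pi-\mu Q_j$ is positive semidefinite for some $\mu\ge0$. In fact $\mu>0$, because $Q(y_1-y_2)<0$.

Let $L_j$ be the kernel of this form. It contains every element of $\Omega_j$ mapped to $\partial D$, in particular $W^j$, $W_1^j$ and $W_2^j$. As $y$ varies, the finitely many subspaces $\pi(L_j)$ cover $\partial D$. One of them therefore equals $\operatorname{span}D$.

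On this $L_j$ we have $Q\circ\pi=\mu Q_j$. The form $Q_j$ is nondegenerate there, because $L_j$ meets the interior of $\Omega_j$. So $\pi$ is injective on $L_j$, and it maps $L_j\cap\Omega_j$ onto $D$. Its inverse is the required section. □

For semidefinite constraints, (FQ) is strictly weaker than (SQ).

**Example 2.** Let $\mathcal M$ be the space of real $3\times3$ matrices of trace zero, and let $\Omega\cong S^8_+$ be the cone of positive semidefinite operators on $\mathcal M$. Define $\pi$ by $\pi(M\otimes M)=MM^T$, and take $g(x)=\pi^*x$ and $x^*=0$.

Given $v_1,v_2\in\mathbb R^3$, choose a unit vector $w$ orthogonal to both. The matrices $v_1w^T$, $v_2w^T$ and their sum belong to $\mathcal M$. They give lifts of $v_1v_1^T$, $v_2v_2^T$ and $(v_1+v_2)(v_1+v_2)^T$, and the third lift is at most twice the sum of the first two. Hence $N=S^3_+$ and (FQ) holds.

Suppose that a section $\sigma_0$ existed. Identifying matrices with elements of $\mathbb R^3\otimes\mathbb R^3$, it would satisfy
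$$\sigma_0(vv^T)=vv^T\otimes\rho(v),\qquad \operatorname{tr}\rho(v)=1,\qquad\rho(v)v=0\qquad(v\neq0).$$
For independent $v_1,v_2$, apply $\sigma_0$ to the parallelogram identity for $(v_1\pm v_2)(v_1\pm v_2)^T$. Comparing coefficients gives $\rho(v_1)=\rho(v_1\pm v_2)=\rho(v_2)$. So $\rho$ is constant and annihilates every vector, which contradicts $\operatorname{tr}\rho=1$.

Thus $x^*$ is $K_\square$-regular, although (SQ) fails.

## References

[1] Aubrun, G., Lami, L., Palazuelos, C. and Plávala, M. (2021). Entangleability of cones, *Geometric and Functional Analysis*, 31, 181–205.

[2] Aubrun, G., La Piana, F. and Müller-Hermes, A. Factorization through Lorentz cones, preprint (cited from memory; not used in the proofs).

[3] Bellissard, J., Iochum, B. and Lima, R. (1978). Homogeneous and facially homogeneous self-dual cones, *Linear Algebra and its Applications*, 19, 1–16.

[4] Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*, Springer.

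[5] Bonnans, J.F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*, Springer.

[6] Bonnice, W.E. and Silverman, R.J. (1967). The Hahn-Banach extension and the least upper bound properties are equivalent, *Proceedings of the American Mathematical Society*, 18, 843–849.

[7] Brøndsted, A. (1983). *An Introduction to Convex Polytopes*, Springer.

[8] Connes, A. (1974). Caractérisation des espaces vectoriels ordonnés sous-jacents aux algèbres de von Neumann, *Annales de l'Institut Fourier*, 24, 121–155.

[9] Effros, E.G. and Størmer, E. (1979). Positive projections and Jordan structure in operator algebras, *Mathematica Scandinavica*, 45, 127–138.

[10] Faraut, J. and Korányi, A. (1994). *Analysis on Symmetric Cones*, Oxford University Press.

[11] Graña Drummond, L.M. and Iusem, A.N. (2001). Convexity of vector-valued mappings, preprint.

[12] Hanche-Olsen, H. and Størmer, E. (1984). *Jordan Operator Algebras*, Pitman.

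[13] Hanselka, C. and Sinn, R. (2017). Positive semidefinite univariate matrix polynomials, arXiv:1707.08261.

[14] Kavruk, A.S. (2012). The weak expectation property and Riesz interpolation, preprint.

[15] Pólik, I. and Terlaky, T. (2007). A survey of the S-lemma, *SIAM Review*, 49, 371–418.

[16] Zowe, J. (1975). A duality theorem for a convex programming problem in order complete vector lattices, *Journal of Mathematical Analysis and Applications*, 50, 273–287.
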